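\documentclass[10pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\Db}{\Delta_{\mathrm{between}}}
\newcommand{\Dw}{\Delta_{\mathrm{within}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[A Short Proof of the SNR Threshold for QML Breakpoint Estimation]
{A Short Proof of the Signal-to-Noise Threshold for Quasi-Maximum Likelihood
Breakpoint Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M10; Secondary 62F12, 62H12}
\keywords{Breakpoint estimation, quasi-maximum likelihood, signal-to-noise
ratio, log-determinant, Jensen gap, compactness}

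\begin{abstract}
Gurdogan and Menz proved that the quasi-maximum-likelihood (QML) estimator of a
break in the second moments of a multivariate time series is consistent, path
by path, once a signal-to-noise ratio exceeds an explicit threshold. We give a
short, self-contained proof of their full theorem. Passing to a subsequence
before estimating the objective reduces the data to three matrices. The local
bound, the global bound, and consistency with and without trimming then follow
from one inequality. The reduction also leads to a two-dimensional example
showing that the entire threshold, including its conditioning factor, is
optimal for each fixed ridge parameter.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Volatilities and correlations in economic and physical data can change
suddenly. A model fitted across such a change describes neither period well, so
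one first has to find out when the change happened.

In mathematical terms, one observes $y_1,\dots,y_n\in\R^q$, whose second
moments change at an unknown time $\lfloor\theta n\rfloor$. The
quasi-maximum-likelihood (QML) estimator of $\theta\in(0,1)$ is a minimizer of
\begin{equation}\label{eq:J}
J_n(\nu)=\nu\log\det\bigl(\hS_{0:\nu}+\varepsilon I_q\bigr)
+(1-\nu)\log\det\bigl(\hS_{\nu:1}+\varepsilon I_q\bigr),
\end{equation}
where $\hS_{0:\nu}$ and $\hS_{\nu:1}$ are the empirical second moments on the
two sides of the candidate $\nu$, and $\varepsilon\ge0$ is a ridge parameter.

Most consistency results for breakpoint estimators assume a stochastic model;
see the monograph~\cite{CH}. For least squares, Chong~\cite{Chong} and
Bai~\cite{Bai} showed that fitting one break to data with several recovers one
of the true breaks. Duan, Bai, and Han~\cite{DBH} analyzed~\eqref{eq:J} with
$\varepsilon=0$ in factor models, and Hallac, Nystrup, and Boyd~\cite{HNB} used
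a related regularized likelihood for segmentation. Gurdogan and
Menz~\cite[Theorem~23]{GM} dispensed with the stochastic model. They proved
that the QML estimator is consistent if
\begin{equation}\label{eq:threshold}
\Db>\frac{1}{2\sqrt{\theta(1-\theta)}}\cdot
\frac{M+\varepsilon}{m+\varepsilon}\,\Dw .
\end{equation}
Here $\Db$ is the smallest distance between block second moments from different
regimes, $\Dw$ is the largest such distance inside a regime, and $m$ and $M$
are spectral bounds. For $\varepsilon>0$ the candidates need not be kept away
from the ends of the sample.

The proof in~\cite{GM}, the only one we know of, draws on eight auxiliary
lemmas. For fixed $\nu$ and finite $n$, it writes $J_n(\nu)-J_n(\theta)$ as a
difference of two Jensen gaps plus a rounding remainder, and estimates each
term. A minimizer moves with $n$, so a stability result for $J_n$ is needed as
well, and is derived from a Lipschitz estimate for $\log\det$. That result does
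not reach the endpoints $0$ and $1$. These are excluded by a second analysis of
the two gaps, supported by two boundary lemmas.

We take the limit first. Along a subsequence, the minimizers converge to some
$\nu\in[0,1]$, and the second moments of the three blocks cut out by $\theta$
and $\nu$ converge too. Ordinary continuity of $\log\det$ then does the work of
the quantitative estimates. Moreover, to rule out a candidate one only needs a
\emph{lower} bound on its cost, and for a vanishing block the ridge gives one
immediately. An endpoint is thus the case in which one of three weights is
zero. This removes the Lipschitz estimate, the stability lemma and both
boundary lemmas \cite[Lemmas~39--42]{GM}, the rounding remainder, and the
second analysis of the gaps. One formula covers both sides of $\theta$, and the
threshold is read off from $\nu(1-\nu)\le\frac14$.

We keep from~\cite{GM} the comparison of two Jensen gaps and the observation
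that short windows carry little energy; what we need of both is proved below in
a few lines. The use of compactness and one-sided bounds to prove consistency
goes back to Wald~\cite{Wald}; see Hess~\cite{Hess} for its formulation through
epi-convergence.

Section~\ref{sec:framework} states the theorem, the inequality behind it, and a
complementary optimality result. All proofs are in Section~\ref{sec:proofs}.

\section*{Conventions and notation}

\begin{itemize}
\item $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. On
$q\times q$ matrices, $\|\cdot\|\le\|\cdot\|_F\le\sqrt q\,\|\cdot\|$.
\item For symmetric matrices, $A\preceq B$ means that $B-A$ is positive
semidefinite, and $\lambda_{\min}(A)$ is the least eigenvalue of $A$.
\item We abbreviate $\ell(A):=\log\det A$ for $A\succeq0$, with
$\log0=-\infty$.
\item The labels of the assumptions are those of~\cite{GM}.
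\end{itemize}

\section{Pathwise framework for QML-breakpoint detection}\label{sec:framework}

Fix $q\in\mathbb N$, $\theta\in(0,1)$ and $\varepsilon\ge0$. For each $n$, let
$y_1,\dots,y_n\in\R^q$ be arbitrary vectors, which may depend on $n$. This
covers every signal time series in the sense of~\cite{GM}.

\begin{defn}[Blocks, signal and noise]\label{def:blocks}
For $0\le a<b\le1$, the \emph{block} $I(a,b)$ and, when it is nonempty, its
second moment are
\[
I(a,b):=\{\lfloor an\rfloor+1,\dots,\lfloor bn\rfloor\},\qquad
\hS_{a:b}:=\frac1{|I(a,b)|}\sum_{t\in I(a,b)}y_ty_t^\top .
\]
The block lies in the first regime if $b\le\theta$, and in the second if
$a\ge\theta$. It is \emph{break-anchored} if $\theta\in\{a,b\}$. It is
\emph{regime-cut} if it lies in one regime and $a$ or $b$ belongs to
$\{0,\theta,1\}$. With all endpoints held fixed as $n\to\infty$, set
\begin{align*}
M&:=\sup_{\text{break-anchored}}\ \limsup_{n\to\infty}\|\hS_{a:b}\|,\\
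m&:=\inf_{\text{regime-cut}}\ \liminf_{n\to\infty}\lambda_{\min}(\hS_{a:b}),\\
\Dw&:=\sup_{\text{same regime}}\ \limsup_{n\to\infty}
\|\hS_{a_1:b_1}-\hS_{a_2:b_2}\|_F,\\
\Db&:=\inf_{\text{different regimes}}\ \liminf_{n\to\infty}
\|\hS_{a_1:b_1}-\hS_{a_2:b_2}\|_F .
\end{align*}
\end{defn}

\begin{assumption}
We refer to the following conditions.
\begin{itemize}[leftmargin=3em]
\item[(A1)] {\bf Bounded operator norm:} $M<\infty$.
\item[(A3)] {\bf Weak separation:}
$\Db>\frac{M+\varepsilon}{m+\varepsilon}\,\Dw$.
\item[(A4)] {\bf Strong separation:} inequality~\eqref{eq:threshold} holds.
\item[(PD)] {\bf Positive definiteness:} $m>0$.
\end{itemize}
\end{assumption}

\begin{defn}[QML breakpoint estimators]
Formula~\eqref{eq:J} defines $J_n(\nu)$ for $\nu\in[\frac1n,1)$. An
\emph{untrimmed} estimator $\hat\theta_n$ is any minimizer of $J_n$ on
$\mathcal D_n:=\{\frac1n,\dots,\frac{n-1}n\}$. A \emph{trimmed} estimator
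$\hat\theta_{n,\delta}$ is any minimizer of $J_n$ on
$\mathcal D_n\cap[\delta,1-\delta]$.
\end{defn}

\begin{theorem}[{Gurdogan and Menz \cite[Theorem~23]{GM}}]\label{thm:main}
Assume \textup{(A1)}, and also \textup{(PD)} if $\varepsilon=0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \textup{(A3)} holds, there exist $\bar\delta,c>0$ such that
\begin{equation}\label{eq:cusp}
\liminf_{n\to\infty}\bigl(J_n(\nu)-J_n(\theta)\bigr)\ge c\,|\nu-\theta|
\end{equation}
for every $\nu\in(0,1)$ with $|\nu-\theta|<\bar\delta$.
\item If \textup{(A4)} holds, there exists $c>0$ such that~\eqref{eq:cusp}
holds for every $\nu\in(0,1)$. Moreover, $\hat\theta_n\to\theta$ if
$\varepsilon>0$, and $\hat\theta_{n,\delta}\to\theta$ for every
$0<\delta<\min\{\theta,1-\theta\}$ if $\varepsilon=0$.
\end{enumerate}
\end{theorem}

All assertions come from one inequality. Suppose that $M<\infty$,
$\Dw<\infty$ and $m+\varepsilon>0$. The blocks $I(0,\theta)$ and $I(\theta,1)$
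show that $m\le M$, that $\Db\le2\sqrt q\,M$, and that $J_n(\theta)$ and
$J_n(\lfloor\theta n\rfloor/n)$ are finite for large $n$. For $\nu\in[0,1]$ we
may therefore define the finite quantities
\[
S:=\frac{\Db^2}{(M+\varepsilon)^2},\qquad
W:=\frac{\Dw^2}{(m+\varepsilon)^2},\qquad
T(\nu):=\frac{\theta(1-\theta)S-\nu(1-\nu)W}
{\max\{\nu,\theta\}\,\bigl(1-\min\{\nu,\theta\}\bigr)} .
\]

\begin{proposition}[Lower bound along moving candidates]\label{prop:key}
Assume $M<\infty$, $\Dw<\infty$ and $m+\varepsilon>0$. Let
$\nu\in[0,1]\setminus\{\theta\}$, with $0<\nu<1$ if $\varepsilon=0$. Let $n$
run through an infinite subset of $\mathbb N$, let $\nu_n\in[\frac1n,1)$
converge to $\nu$, and let $\theta_n$ be either $\theta$ or
$\lfloor\theta n\rfloor/n$. Then
\begin{equation}\label{eq:key}
\liminf_{n\to\infty}\bigl(J_n(\nu_n)-J_n(\theta_n)\bigr)
\ge\tfrac12\,T(\nu)\,|\nu-\theta| .
\end{equation}
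\end{proposition}

The right-hand side of~\eqref{eq:key} is a rearrangement of the bounds obtained
in~\cite{GM} for fixed interior candidates. The gain is that a single argument
gives it for moving candidates and at the endpoints too.

A scalar example in \cite[Proposition~24]{GM} shows that the first factor
in~\eqref{eq:threshold} cannot be lowered, however the ridge is tuned. Whether
the conditioning factor $(M+\varepsilon)/(m+\varepsilon)$ is needed at a fixed
ridge is not decided there. The next result, which is not used in the proof of
Theorem~\ref{thm:main}, shows that it is needed already for $q=2$.

\begin{proposition}[Optimality of (A4) at a fixed ridge]\label{prop:sharp}
Let $\theta\in(0,1)$, $0<\delta<\min\{\theta,1-\theta\}$, $0\le m<M<\infty$ and
$\varepsilon\ge0$ be given, with $m+\varepsilon>0$, and let
\[
0<s<\frac{1}{2\sqrt{\theta(1-\theta)}}\cdot\frac{M+\varepsilon}{m+\varepsilon}.
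\]
There is a triangular array in $\R^2$ with these values of $m$ and $M$, and
with $\Db/\Dw=s$, for which $\theta$ is not a limit point of any sequence
$\hat\theta_n$ or $\hat\theta_{n,\delta}$.
\end{proposition}

\subsection{Proof heuristic and the origin of the threshold}

A point $\nu\ne\theta$ and the break $\theta$ divide $[0,1]$ into three
intervals. We always list them in this order: the outer interval bordering
$\theta$, the middle interval, and the outer interval bordering $\nu$. Their
lengths are
\begin{equation}\label{eq:lengths}
(\alpha,\beta,\gamma):=
\begin{cases}
(\theta,\ \nu-\theta,\ 1-\nu),&\nu>\theta,\\
(1-\theta,\ \theta-\nu,\ \nu),&\nu<\theta .
\end{cases}
\end{equation}
In both cases $\beta=|\nu-\theta|$, the denominator of $T(\nu)$ is
$(\alpha+\beta)(\beta+\gamma)$, and
\begin{equation}\label{eq:weights}
\alpha(\beta+\gamma)=\theta(1-\theta),\qquad
\gamma(\alpha+\beta)=\nu(1-\nu).
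\end{equation}

Splitting at $\nu$ merges the middle interval with the first one, across the
break. Splitting at $\theta$ merges it with the third one, inside a regime. The
cost of merging positive definite matrices $A,B$ with weights $\alpha>0$ and
$\beta\ge0$ is the Jensen gap
\[
G_{\alpha,\beta}(A,B):=
(\alpha+\beta)\,\ell\Bigl(\frac{\alpha A+\beta B}{\alpha+\beta}\Bigr)
-\alpha\,\ell(A)-\beta\,\ell(B).
\]
This is a Bregman merge cost as in~\cite{TD}. It is comparable to Ward's cost
$\frac{\alpha\beta}{\alpha+\beta}\|A-B\|_F^2$ from~\cite{Ward}, which also
decides which of two mean shifts least squares selects (cf.~\cite{Bai}).
By~\eqref{eq:weights}, the Ward weights of our two merges are in the ratio
$\theta(1-\theta):\nu(1-\nu)$. The strongest competitor is therefore
$\nu=\frac12$, which accounts for the first factor in~\eqref{eq:threshold}. The
second factor reflects the varying curvature of $\ell$.

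\section{Proofs}\label{sec:proofs}

Subsection~\ref{sec:aux} contains two elementary lemmas.
Subsection~\ref{sec:main} proves Proposition~\ref{prop:key}, deduces
Theorem~\ref{thm:main}, and constructs the example of
Proposition~\ref{prop:sharp}. No result of~\cite{GM} is assumed.

\subsection{Auxiliary results}\label{sec:aux}

For $0\le a\le b\le1$ let
\[
Q_n(a,b):=\frac1n\sum_{\lfloor an\rfloor<t\le\lfloor bn\rfloor}
\bigl(y_ty_t^\top+\varepsilon I_q\bigr).
\]
These sums are additive over adjacent intervals. For a nonempty block,
$Q_n(a,b)$ equals $\hS_{a:b}+\varepsilon I_q$ times the relative size
$|I(a,b)|/n$, which is within $1/n$ of $b-a$. The first lemma is our form of
the short-window estimate \cite[Lemmas~36 and~38]{GM}.

\begin{lem}[Moving a cut]\label{lem:cut}
Assume $M<\infty$ and $\Dw<\infty$. Every block lying in one regime satisfies
$\limsup_n\|\hS_{a:b}\|\le M+\Dw$. If $\nu_n\to\nu\ne\theta$ in $[0,1]$, then
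\[
Q_n(0,\nu_n)-Q_n(0,\nu)=Q_n(\nu,1)-Q_n(\nu_n,1)\longrightarrow0 .
\]
\end{lem}

\begin{proof}
For the first claim, compare the block with its whole regime, which is
break-anchored, and use the triangle inequality. For the second, let
$0<h<|\nu-\theta|$. The interval $[a,b]:=[\nu-h,\nu+h]\cap[0,1]$ lies in one
regime and eventually contains $\nu_n$. Up to sign, the difference is then a
sum of some of the positive semidefinite terms of $Q_n(a,b)$. Its norm is thus
at most $\|Q_n(a,b)\|\le2h(M+\Dw+\varepsilon)+o(1)$. Let $h\downarrow0$.
\end{proof}

The second lemma corresponds to \cite[Lemma~44]{GM}. We obtain it from the
textbook computation showing that $\ell$ is concave \cite[Section~3.1.5]{BV}.

\begin{lem}[Jensen gap]\label{lem:gap}
Let $A,B$ be positive definite, $\alpha,\mu>0$ and $\beta\ge0$. If
$A,B\preceq\mu I_q$, then
\[
G_{\alpha,\beta}(A,B)\ge
\frac{\alpha\beta}{\alpha+\beta}\cdot\frac{\|A-B\|_F^2}{2\mu^2}.
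\]
If instead $A,B\succeq\mu I_q$, the reverse inequality holds.
\end{lem}

\begin{proof}
Put $D:=B-A$, $k:=\|D\|_F^2/\mu^2$, and $g(t):=\ell(A+tD)$ for $t\in[0,1]$. Fix
$t$, choose an orthonormal basis in which $Z:=A+tD=\diag(z_1,\dots,z_q)$, and
let $e_1,\dots,e_q$ be the eigenvalues of $E:=Z^{-1/2}DZ^{-1/2}$. For small $h$
we have $g(t+h)=g(t)+\sum_i\log(1+he_i)$, so
\[
-g''(t)=\sum_ie_i^2=\|E\|_F^2=\sum_{i,j}\frac{D_{ij}^2}{z_iz_j}.
\]
In the first case all $z_i\le\mu$, so $-g''\ge k$ and $g(t)-\frac k2t(1-t)$ is
concave. In the second case all $z_i\ge\mu$, and the same function is convex.
Compare it with its chord over $[0,1]$ at $t=\beta/(\alpha+\beta)$, and
multiply by $\alpha+\beta$.
\end{proof}

\subsection{Proof of the main results}\label{sec:main}

\subsubsection{Proof of Proposition~\ref{prop:key}}
Pass to a subsequence along which the lower limit in~\eqref{eq:key} is a limit.
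Each of the three intervals in~\eqref{eq:lengths} lies in one regime. By
Lemma~\ref{lem:cut} and the Bolzano--Weierstrass theorem, along a further
subsequence their regularized second moments $\hS_{a:b}+\varepsilon I_q$
converge to matrices $A$, $B$ and $C$, respectively. If $\gamma=0$, there is no
third block and we put $C:=B$.

All the blocks are regime-cut. The first two are break-anchored and lie in
different regimes, while the last two lie in the same regime. Hence
Definition~\ref{def:blocks} gives
\begin{equation}\label{eq:ABC}
\begin{aligned}
A,B&\preceq(M+\varepsilon)I_q,&\qquad\|A-B\|_F&\ge\Db,\\
A,B,C&\succeq(m+\varepsilon)I_q,&\|B-C\|_F&\le\Dw .
\end{aligned}
\end{equation}

The cuts $\theta_n$ and $\theta$ produce the same two blocks. By additivity,
the sums $Q_n$ over these blocks tend to $\alpha A$ and $\beta B+\gamma C$.
Likewise, the sums over the two sides of $\nu$ tend to $\alpha A+\beta B$ and
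$\gamma C$, and by Lemma~\ref{lem:cut} so do the sums over the two sides of
$\nu_n$. Divide by the relative block sizes, which tend to $\alpha$,
$\beta+\gamma$, $\alpha+\beta$ and $\gamma$. Since $\ell$ is continuous at
positive definite matrices, we obtain
\begin{align}
\lim_{n\to\infty}J_n(\theta_n)
&=\alpha\,\ell(A)
+(\beta+\gamma)\,\ell\Bigl(\frac{\beta B+\gamma C}{\beta+\gamma}\Bigr),
\label{eq:limtheta}\\
\liminf_{n\to\infty}J_n(\nu_n)
&\ge(\alpha+\beta)\,\ell\Bigl(\frac{\alpha A+\beta B}{\alpha+\beta}\Bigr)
+\gamma\,\ell(C).
\label{eq:limnu}
\end{align}
The only term not covered by continuity is $\gamma\,\ell(C)$ when $\gamma=0$.
In that case $\varepsilon>0$, and the corresponding summand of $J_n(\nu_n)$ has
a weight $w_n\to0$. It is at least $w_n\,q\log\varepsilon$, which tends to
$0=\gamma\,\ell(C)$, so~\eqref{eq:limnu} still holds.

Now subtract~\eqref{eq:limtheta} from~\eqref{eq:limnu}, apply
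Lemma~\ref{lem:gap} with the bounds~\eqref{eq:ABC}, and use~\eqref{eq:weights}:
\begin{align*}
\liminf_{n\to\infty}\bigl(J_n(\nu_n)-J_n(\theta_n)\bigr)
&\ge G_{\alpha,\beta}(A,B)-G_{\beta,\gamma}(B,C)\\
&\ge\frac\beta2\Bigl(\frac{\alpha S}{\alpha+\beta}
-\frac{\gamma W}{\beta+\gamma}\Bigr)
=\tfrac12\,T(\nu)\,|\nu-\theta| .
\end{align*}
This is~\eqref{eq:key}. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
The hypotheses give $m+\varepsilon>0$, and either of the strict inequalities
(A3) and (A4) forces $\Dw<\infty$. So Proposition~\ref{prop:key} applies.
Inequality~\eqref{eq:cusp} is trivial at $\nu=\theta$. Taking $\nu_n=\nu$ and
$\theta_n=\theta$, we see that it holds at every other $\nu\in(0,1)$ with
$T(\nu)\ge2c$.

\smallskip
Argument for (i): Condition (A3) says that $T(\theta)=S-W>0$. As $T$ is
continuous, $c:=(S-W)/4$ works in a neighborhood of $\theta$.

\smallskip
Argument for (ii): Condition (A4) says that $2c:=\theta(1-\theta)S-W/4>0$.
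Since $\nu(1-\nu)\le\frac14$ and the denominator of $T$ lies in $(0,1]$, we
have $T\ge2c$ on all of $[0,1]$.

For consistency, let $\nu_n:=\hat\theta_n$ if $\varepsilon>0$, and
$\nu_n:=\hat\theta_{n,\delta}$ if $\varepsilon=0$. For large $n$ the point
$\theta_n:=\lfloor\theta n\rfloor/n$ is an admissible candidate, so
$J_n(\nu_n)\le J_n(\theta_n)$. If $\nu_n\not\to\theta$, a subsequence converges
to some $\nu\in[0,1]\setminus\{\theta\}$, with $\nu\in[\delta,1-\delta]$ if
$\varepsilon=0$. Along this subsequence, \eqref{eq:key} gives
$0\ge c\,|\nu-\theta|$, a contradiction. \qed

\begin{remark}[Explicit constants]
The constant in \textup{(i)} is the one recorded in~\cite{GM}. The constant
recorded there for \textup{(ii)} also follows from~\eqref{eq:key}. If $W=0$,
then $T(\nu)\ge\alpha S\ge\min\{\theta,1-\theta\}S$. If $W>0$ and
$u:=\alpha+\beta$, the arithmetic-geometric mean inequality and \textup{(A4)}
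give
\[
T(\nu)=\frac{\alpha S}{u}+\frac{uW}{1-\alpha}-\frac{W}{1-\alpha}
\ge\frac{2\sqrt{\theta(1-\theta)SW}-W}{\max\{\theta,1-\theta\}} .
\]
\end{remark}

\subsubsection{Proof of Proposition~\ref{prop:sharp}}
As in \cite[Proposition~24]{GM}, we use a profile with three levels. To make
both applications of Lemma~\ref{lem:gap} nearly exact, we place the signal in a
direction of variance $M$ and the noise in a direction of variance~$m$.

The inequality
\begin{equation}\label{eq:choice}
\frac{\theta(1-\theta)\,s^2}{(M-sK+\varepsilon)^2}
<\frac{\nu(1-\nu)}{(m+K+\varepsilon)^2}
\end{equation}
holds at $(\nu,K)=(\frac12,0)$ by the assumption on $s$. By continuity, it
holds for some $\nu\in(\delta,1-\delta)\setminus\{\theta\}$ and some $K>0$ with
$\max\{K,sK\}<M-m$. Let $d=(d_1,d_2)$ be a step function on $[0,1]$ with the
values
\[
(M-sK,\ m),\qquad(M,\ m),\qquad(M,\ m+K)
\]
on the three intervals in~\eqref{eq:lengths}, and set
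\[
y_t:=\Bigl(\sqrt{d_1(t/n)},\ (-1)^t\sqrt{d_2(t/n)}\Bigr)^{\top}.
\]
The off-diagonal entries of $y_ty_t^\top$ alternate in sign and have constant
modulus on each step, so their sum over any block is $O(1)$. Hence
$\hS_{a_n:b_n}$ converges to the mean of $\diag(d)$ over $[a,b]$ whenever
$a_n\to a$, $b_n\to b$ and $a<b$.

All these means have spectrum in $[m,M]$, and the middle block attains both
bounds. So the array has the prescribed values of $m$ and $M$. In one regime
every mean equals $\diag(M-sK,m)$. In the other, the means are $\diag(M,m+x)$
with $0\le x\le K$, and both extreme values of $x$ occur. Thus $\Dw=K$ and
$\Db=sK$.

It also follows that $J_n(\xi_n)\to J_\infty(\xi)$ whenever
$\xi_n\to\xi\in(0,1)$, where $J_\infty$ is given by~\eqref{eq:J} with these
means in place of $\hS$. As before, $J_\infty(\nu)-J_\infty(\theta)$ is a
difference of two gaps, and now each gap involves only one coordinate.
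Lemma~\ref{lem:gap} in dimension one gives
\begin{align*}
J_\infty(\nu)-J_\infty(\theta)
&=G_{\alpha,\beta}(M-sK+\varepsilon,\,M+\varepsilon)
-G_{\beta,\gamma}(m+\varepsilon,\,m+K+\varepsilon)\\
&\le\frac{\beta K^2}{2(\alpha+\beta)(\beta+\gamma)}
\left(\frac{\theta(1-\theta)\,s^2}{(M-sK+\varepsilon)^2}
-\frac{\nu(1-\nu)}{(m+K+\varepsilon)^2}\right),
\end{align*}
which is negative by~\eqref{eq:choice}. Any subsequence of candidates tending
to $\theta$ therefore eventually has a larger objective than the admissible
candidate $\lfloor\nu n\rfloor/n$, and cannot consist of minimizers. \qed

\end{document}
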